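# Controlled Invariance of Product Sets Is Compositional: From Centralized Control to a Model-Free Decentralized Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks of differential inclusions in which each subsystem has its own compact sets of controls and disturbances. The dynamics are locally Lipschitz or, more generally, Osgood continuous. For arbitrary nonempty closed local sets, we prove that their product is robust controlled invariant if and only if every factor is. Without controls, this removes the tangential Lebesgue-density hypothesis from a theorem of Cherkaoui Dekkaki et al. The main finding is that neither communication nor a model is needed. One explicit decentralized, memoryless, time-varying feedback keeps the product set invariant whenever a centralized controller can. It is built only from the local dimensions, the control sets and the modulus of continuity. Invariance is meant in the limit of fast sampling, on bounded horizons and regions. For convex sets it is exact, for all Krasovskii solutions. For compact sets with a strict inward margin, a fixed sampling period gives any prescribed accuracy for all time. Examples show that the time dependence, the product structure and the Osgood condition cannot be dropped.

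## I. Introduction

A control system is safe when its state can be confined to an admissible set whatever the disturbances do. Such a set is called robust controlled invariant, and the property is characterized by inequalities between the velocities and the normals to the set [2]–[5]. In a network, both this test and the controller it produces involve the state of every subsystem. This is a burden for verification, and a heavier one for implementation, since the subsystems must exchange measurements.

Compositional methods work with one subsystem at a time. Assume-guarantee contracts give sufficient conditions of this kind [6]. Cherkaoui Dekkaki et al. [1] obtained an equivalence for uncontrolled Lipschitz networks: a product $K=\prod_iK_i$ is invariant exactly when each $K_i$ is invariant under the inputs generated by its neighbours, provided every $K_i$ is tangentially Lebesgue-dense. They leave the design of decentralized controllers open. For control-affine systems without disturbances, Georgiou et al. [7] derive controlled invariance of compact product sets from blockwise tangency conditions. They note that the resulting inputs may depend on the full state [7, Remark 2]. Decentralized designs such as [8], [9] avoid this dependence by treating the neighbours as unknown disturbances.

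The two approaches differ in the order of quantifiers. A centralized controller chooses the input of a subsystem after seeing its neighbours. A design that treats the neighbours as disturbances needs one input that works for all their values. The second requirement is strictly stronger (Section VI-A), so one might expect fewer product sets to be safe once communication is forbidden.

We show that this is not so. The setting is a finite network without self-loops, evolving on the whole state space, with Osgood continuous dynamics and with separate compact control and disturbance sets for each subsystem. We make two contributions.

The first is the equivalence of global and local robust *controlled* invariance for arbitrary nonempty closed sets (Theorem V.1, (a)–(d)). Its uncontrolled case, Corollary V.2, is the equivalence of [1] with no geometric hypothesis on the sets.

The second and main contribution is that these properties are equivalent to invariance under one fixed decentralized feedback (Theorem V.1, (e)–(f)). Each subsystem reads only its own displacement from $K_i$ and its own clock. The feedback uses nothing about the graph or the dynamics except the shape of the modulus of continuity, so a single law serves all locally Lipschitz networks with the given dimensions and control sets. For general closed sets, the distance to $K$ tends to zero with the sampling period, on bounded horizons and regions. For convex sets, Krasovskii solutions stay exactly in $K$. Theorem V.3 gives an infinite-horizon guarantee under a strict margin and uniform bounds near $K$.

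Several ingredients come from earlier work.

- Aiming at a nearest point, sampled solutions and proximal criteria are from [3]–[5], [10]. For Lipschitz data, Corollary V.2 can also be extracted from the strong invariance theorem in [4, Ch. 4].
- Kryazhimskii [11] and Serkov [12] showed that a disturbance restricted to a compact family of signals need not be measured. Their controllers use a model, memory and test inputs.
- Searching through a dense list of controllers goes back to Mårtensson [13].
- Feedback patterns that move through the state space appear in [14] and, as a state-dependent phase, in extremum seeking [15].
- Model-free safety is obtained in [16] under a sign condition on the input gain.

The new step here is Proposition IV.3. All entries of a finite list of feedback tables are placed in thin drifting layers around $K_i$. During any short time interval, whatever the neighbours and the disturbances do, one of these tables makes its layers impassable.

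Section II describes the networks and the notions of invariance. Section III collects facts about normal cones. Section IV constructs the feedback, and Section V proves the main results. Section VI contains the examples.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B(x,r)$ is the closed ball. We write $d_S$ for the distance to a set $S$ and $d_H$ for the Hausdorff distance. The symbols $\operatorname{cl}$, $\operatorname{co}$ and $\operatorname{col}$ denote closure, convex hull and stacking of vectors. For $x=\operatorname{col}(x_i)_i$, put $|x|:=\max_i\|x_i\|$. Continuity of compact-valued maps refers to $d_H$.

## II. Preliminaries

### A. Interconnected subsystems

For $i\in I:=\{1,\dots,N\}$, the subsystem $\Sigma_i$ is

$$\dot x_i\in f_i(x_i,u_i,w_i^1,w_i^2),\qquad y_i=h_i(x_i).\tag{1}$$

Here $x_i\in\mathbb R^{n_i}$ is the state, $u_i\in U_i$ the control, $w_i^1\in\mathcal W_i^1$ the external disturbance and $w_i^2$ the internal input. Each subsystem has a set of neighbours $\mathcal N(i)\subseteq I\setminus\{i\}$. The interconnected system $\Sigma$ results from setting $w_i^2=\operatorname{col}(y_j)_{j\in\mathcal N(i)}$. Define

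$$G_i(x_i,u_i,w):=\bigcup_{w^1\in\mathcal W_i^1}f_i(x_i,u_i,w^1,w),\qquad F_i(x,u_i):=G_i\big(x_i,u_i,\operatorname{col}(h_j(x_j))_{j\in\mathcal N(i)}\big),$$

and put $U:=\prod_iU_i$ and $F(x,u):=\prod_iF_i(x,u_i)$.

Trajectories of $\Sigma_i$ and $\Sigma$ are the locally absolutely continuous solutions of $\dot x_i\in G_i(x_i,u_i,w_i^2)$ and $\dot x\in F(x,u)$, respectively. By Filippov's selection lemma [17], this amounts to allowing all measurable disturbances.

**Definition II.1.** An *Osgood modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$, $\omega(r)\ge r$ on $[0,1]$, and $\int_0^1dr/\omega(r)=\infty$. A compact-valued map $G$ is *$\omega$-regular* if on each compact set there is $L$ with $d_H(G(a),G(b))\le L\,\omega(\|a-b\|)$.

By concavity, $\omega$ is subadditive and $\omega(ar)\le a\,\omega(r)$ for $a\ge1$.

**Assumption II.2.** The sets $U_i$ and $\mathcal W_i^1$ are nonempty compact subsets of Euclidean spaces. The maps $f_i$ and $h_i$ are continuous, and $f_i$ has nonempty compact values. The maps $G_i$ and $F_i$ are $\omega$-regular for an Osgood modulus $\omega$.

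**Remark II.3.** The regularity requirement holds with $\omega(r)=r$ when the $f_i$ and $h_i$ are locally Lipschitz. It also admits log-Lipschitz dynamics. In [1], the Lipschitz property of $F$ is inferred from continuity of the $h_i$ alone. That inference is not valid (Example 3 below), so we assume regularity of the $F_i$ explicitly. The proof in [1] also uses compact disturbance sets and the absence of self-loops.

Throughout, the sets $K_i\subseteq\mathbb R^{n_i}$ are nonempty and closed, and

$$K:=\prod_iK_i,\qquad \mathcal W_i^2:=\prod_{j\in\mathcal N(i)}h_j(K_j),\qquad d_i:=d_{K_i},\qquad D(x):=\max_i d_i(x_i).$$

### B. Robust controlled invariance

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Its *mesh* is $\sup_m(t_{m+1}-t_m)$.

A *centralized controller* consists of a schedule and arbitrary maps that assign to the past trajectory $x|_{[0,t_m]}$ a value in $U$. This value is held on $[t_m,t_{m+1})$.

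A *local controller* for $\Sigma_i$ consists of a schedule and $U_i$-valued maps $\gamma_m$, Borel in their second argument. On $[t_m,t_{m+1})$ it applies $u_i(t)=\gamma_m(x_i|_{[0,t_m]},w_i^2(t))$. It therefore measures the internal input. Neither type of controller measures the external disturbance.

**Definition II.4 (Robust controlled invariance).**

1. The set $K$ is *robust controlled invariant* for $\Sigma$ if, for all $\varepsilon,T,R>0$, some centralized controller has the following property. Every closed-loop trajectory $x:[0,T']\to\mathbb B(0,R)$ with $T'\le T$ and $x(0)\in K$ satisfies $D(x(t))\le\varepsilon$ on $[0,T']$.
2. The set $K_i$ is *robust controlled invariant* for $\Sigma_i$ under $\mathcal W_i^2$ if the same holds for $K_i$ and $d_i$ with a local controller, uniformly over measurable internal inputs with values in $\mathcal W_i^2\cap\mathbb B(0,R)$.

The radius $R$ takes the place of a growth condition. If every $U_i$ is a singleton, the controller plays no role and $\varepsilon$ is arbitrary. The definition then becomes exact robust forward invariance, with locally bounded internal inputs in part 2.

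A *displacement* of $x_i$ is a vector $x_i-z_i$, where $z_i$ is a nearest point of $K_i$ to $x_i$. A *decentralized feedback* is a family of maps $\kappa_i:\mathbb R\times\mathbb R^{n_i}\to U_i$.

**Definition II.5.** A *$\delta$-trajectory* of $(\kappa_i)_i$ is a trajectory of $\Sigma$ with

$$u_i(t)=\kappa_i(t_m^i+o_i,\,e_m^i)\qquad\text{for }t\in[t_m^i,t_{m+1}^i).$$

Here $(t_m^i)_m$ is any schedule of mesh at most $\delta$, $o_i\in\mathbb R$ is any clock offset, and $e_m^i$ is any displacement of $x_i(t_m^i)$. Schedules and offsets may differ between subsystems.

The feedback *renders $K$ invariant* if for all $\varepsilon,T,R>0$ there is $\delta>0$ with the following property. Every $\delta$-trajectory $x:[0,T']\to\mathbb B(0,R)$ with $T'\le T$ and $D(x(0))\le\delta$ satisfies $D(x(t))\le\varepsilon$ on $[0,T']$.

This is the usual meaning of invariance under a discontinuous feedback [3], [4].

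When the $K_i$ are convex, the displacement $e_i(x_i)$ is unique and continuous, and we also consider solutions without sampling. Let $\bar\kappa_i(t,e)$ be the set of limits of $\kappa_i(t^m,e^m)$ along sequences $(t^m,e^m)\to(t,e)$. A *Krasovskii trajectory* is a solution, for some offsets $o_i$, of

$$\dot x_i\in\operatorname{co}F_i\big(x,\bar\kappa_i(t+o_i,e_i(x_i))\big),\qquad i\in I.\tag{2}$$

The right-hand side is upper semicontinuous with nonempty compact convex values. Such inclusions have local solutions from every initial state, and these can be continued while they remain bounded [17, Ch. 2].

## III. Cartesian product of normal cones

The facts in this section are standard in nature [3], [4]. We prove them in the form needed later.

Let $S$ be closed and $x\in S$. The *proximal normal cone* $N_S(x)$ consists of the vectors $p$ for which some $\beta>0$ satisfies

$$\langle p,z-x\rangle\le\beta\|z-x\|^2\qquad\text{for all }z\in S.\tag{3}$$

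The *contingent cone* $T_S(x)$ consists of the limits of $(z^m-x)/t^m$ with $z^m\in S$ and $t^m\to0^+$. By (3), $\langle p,v\rangle\le0$ for all $p\in N_S(x)$ and $v\in T_S(x)$. If $z$ is a nearest point of $S$ to $y$, then $y-z\in N_S(z)$, with $\beta=1/2$.

Define the Hamiltonians

$$H(x,p):=\min_{u\in U}\max_{v\in F(x,u)}\langle p,v\rangle,\qquad H_i(x_i,w,p_i):=\min_{u_i\in U_i}\max_{v\in G_i(x_i,u_i,w)}\langle p_i,v\rangle.$$

**Lemma III.1.** For $x\in K$ we have $N_K(x)=\prod_iN_{K_i}(x_i)$. Moreover,

$$H(x,p)=\sum_{i\in I}H_i\big(x_i,\operatorname{col}(h_j(x_j))_{j\in\mathcal N(i)},p_i\big).\tag{4}$$

*Proof.* Varying one block of $z$ in (3) gives $N_K(x)\subseteq\prod_iN_{K_i}(x_i)$. Adding the inequalities (3) for the factors gives the reverse inclusion. Identity (4) holds because $U$ and $F(x,u)$ are products and $F_i$ depends on $u$ only through $u_i$. ∎

**Example 1.** Contingent cones obey no such rule. Let $K_1=\{0\}\cup\{4^{-m}:m\ge0\}$ and $K_2=2K_1$. Then $1\in T_{K_i}(0)$ for both $i$. However, $(1,1)\notin T_K(0)$, since the ratio of two nonzero coordinates is an odd power of $2$. These sets are therefore excluded by the hypothesis of [1], but are allowed below.

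**Lemma III.2.** Let $\xi:[0,h]\to\mathbb R^n$ be $M$-Lipschitz, with $d:=d_S(\xi(0))>0$. Let $z$ be a nearest point of $S$ to $\xi(0)$, and put $\nu:=(\xi(0)-z)/d$. If $\langle\nu,\dot\xi\rangle\le a$ almost everywhere, then

$$d_S(\xi(h))\le d+ah+\frac{M^2h^2}{2d}.$$

*Proof.* Put $q=\xi(h)-\xi(0)$. Since $\sqrt{d^2+y}\le d+y/(2d)$ for $y\ge-d^2$,

$$d_S(\xi(h))\le\|d\nu+q\|\le d+\langle\nu,q\rangle+\frac{\|q\|^2}{2d}.$$

Now use $\langle\nu,q\rangle\le ah$ and $\|q\|\le Mh$. ∎

**Lemma III.3.** Let $G$ be continuous with nonempty compact values on a closed ball $B$. Let $O$ be an open set that meets $G(x)$ for every $x\in B$. Then from each point of $B$ there is a solution of $\dot x\in G(x)\cap\operatorname{cl}O$, defined at least until it reaches $\partial B$.

*Proof.* Let $\pi$ be the projection onto $B$. The map $x\mapsto\operatorname{cl}(G(\pi(x))\cap O)$ is bounded and lower semicontinuous on $\mathbb R^n$, with nonempty compact values. By Bressan's theorem [18], an inclusion with such a right-hand side has a solution on $[0,\infty)$ from every point. ∎

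**Lemma III.4.** Let $V$ be compact, and let $G:\mathbb R^n\times V\rightrightarrows\mathbb R^n$ be continuous with nonempty compact values. Suppose $\bar x\in S$ and $p\in N_S(\bar x)$ satisfy

$$\min_{u\in V}\max_{v\in G(\bar x,u)}\langle p,v\rangle>0.$$

Then there are $\tau,\varepsilon,R>0$ with the following property. For every controller that, on each interval of a schedule, holds a value determined by the past, some closed-loop trajectory $x:[0,\tau]\to\mathbb B(0,R)$ from $\bar x$ has $d_S(x(\tau))\ge\varepsilon$.

*Proof.* By uniform continuity there are $r,c,M>0$ such that, on $\mathbb B(\bar x,r)\times V$, the set $G(x,u)$ lies in $\mathbb B(0,M)$ and meets $O:=\{v:\langle p,v\rangle>c\}$. Take $\beta$ from (3), and put $\tau:=\min\{r/(2M),\,c/(8\beta M^2)\}$.

Apply Lemma III.3 on successive sampling intervals, each time with the value chosen by the controller. This gives a closed-loop trajectory in $\mathbb B(\bar x,r)$ with

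$$\|x(\tau)-\bar x\|\le M\tau,\qquad\langle p,x(\tau)-\bar x\rangle\ge c\tau.\tag{5}$$

Let $z$ be a nearest point of $S$ to $x(\tau)$. Then $\|z-\bar x\|\le2M\tau$, and hence

$$c\tau-\|p\|\,d_S(x(\tau))\le\langle p,z-\bar x\rangle\le4\beta M^2\tau^2\le c\tau/2.$$

Thus (5) implies $d_S(x(\tau))\ge\varepsilon:=c\tau/(2\|p\|)$. Take $R=\|\bar x\|+r$. ∎

## IV. A layered feedback

For $k\ge1$, put $\varepsilon_k:=2^{-k}$ and $a_k:=\varepsilon_k/\omega(\varepsilon_k)$. For even $k$, put $\Lambda_k:=a_2+a_4+\dots+a_k$. Define the drift velocities

$$c_k:=\begin{cases}\Lambda_k\,\omega(\varepsilon_k),&k\text{ even},\\-\varepsilon_k,&k\text{ odd}.\end{cases}$$

In the Lipschitz case, $c_k=k\,2^{-k-1}$ for even $k$.

For each $i$ and $k$, choose a finite set $U_{i,k}\subseteq U_i$ such that every point of $U_i$ is within $\varepsilon_k$ of it. Partition the unit sphere of $\mathbb R^{n_i}$ into finitely many nonempty Borel *cells* of diameter at most $\varepsilon_k$. A *table* is a map from the sphere to $U_{i,k}$ that is constant on each cell.

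There are finitely many tables, say $J_{i,k}$. List them in a sequence $(\theta_{i,k,\ell})_{\ell\in\mathbb Z}$ of period $J_{i,k}$, and put

$$\lambda_{i,k}:=\frac{\varepsilon_k^2}{4(J_{i,k}+1)}.$$

**Definition IV.1 (Layered feedback).** If $\varepsilon_k\le\|e\|<2\varepsilon_k$ for some $k\ge1$, set

$$\kappa_i(t,e):=\theta_{i,k,\ell}\!\left(\frac e{\|e\|}\right),\qquad\ell:=\left\lfloor\frac{\|e\|-c_kt}{\lambda_{i,k}}\right\rfloor.\tag{6}$$

If $e=0$ or $\|e\|\ge1$, let $\kappa_i(t,e)$ be any fixed element of $U_i$.

The construction uses only $n_i$, $U_i$ and $\omega$. Each dyadic shell around $K_i$ is cut into thin layers that run through all the tables repeatedly. The layers drift outward in the even shells, which serve Theorem V.1. They drift inward in the odd shells, which serve Theorem V.3.

**Lemma IV.2.** For even $k$, let $T_k:=\varepsilon_k/(4c_k)$. Then $\Lambda_k\to\infty$, $T_k\le1/4$, and $\sum_{k\text{ even}}T_k=\infty$.

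*Proof.* We have $a_k\ge\int_{\varepsilon_k}^{2\varepsilon_k}dr/\omega(r)$, so $\sum_ka_k=\infty$. By concavity $(a_k)$ is nonincreasing, so its even subseries also diverges. Next, $T_k=a_k/(4\Lambda_k)\le1/4$. Finally, for even $k'<k''$,

$$\sum_{\substack{k'<k\le k''\\k\text{ even}}}\frac{a_k}{\Lambda_k}\ge1-\frac{\Lambda_{k'}}{\Lambda_{k''}}.$$

The right-hand side tends to $1$ as $k''\to\infty$, so the series fails the Cauchy criterion. ∎

For $R\in(0,\infty]$, let $Q_R:=\{x:|x|\le R+1,\ D(x)\le1\}$. We call $L,M\ge1$ *bounds on $Q_R$* if, for all $i\in I$, $x,x'\in Q_R$ and $u,u'\in U_i$,

$$F_i(x,u)\subseteq\mathbb B(0,M),\qquad d_H\big(F_i(x,u),F_i(x',u')\big)\le L\omega(|x-x'|)+L\omega(\|u-u'\|).\tag{7}$$

Under Assumption II.2, such bounds exist whenever $Q_R$ is compact. Given them, put

$$C:=7LM+M^2,\qquad\delta_k:=\min\Big\{\varepsilon_k^2,\ \min_{i\in I}\frac{\lambda_{i,k}}{M+|c_k|}\Big\}.$$

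We say that the network has *margin* $\sigma\ge0$ if

$$H_i(x_i,w,p)\le-\sigma\|p\|\quad\text{for all }i\in I,\ x_i\in K_i,\ w\in\mathcal W_i^2,\ p\in N_{K_i}(x_i).\tag{8}$$

**Proposition IV.3.** Let Assumption II.2 hold, let $L,M$ be bounds on $Q_R$, and let the network have margin $\sigma\ge0$. Let $k\ge1$ satisfy

$$c_k\ge C\,\omega(\varepsilon_k)-\sigma.\tag{9}$$

Let $x$ be a $\delta$-trajectory of the layered feedback with $\delta\le\delta_k$ or, if all $K_j$ are convex, a Krasovskii trajectory. Let $[\tau,\tau']$ be an interval in its domain such that:

- $0<\tau'-\tau\le\varepsilon_k$, and $|x(t)|\le R$ on $[\tau,\tau']$;
- $D(x(t))<2\varepsilon_k$ for $\tau\le t<\tau'$.

Let $i\in I$ and $\rho\ge d_i(x_i(\tau))$, and suppose $\rho+c_k(t-\tau)\ge\varepsilon_k$ on $[\tau,\tau']$. Then

$$d_i(x_i(t))<\rho+c_k(t-\tau)+\frac{\varepsilon_k^2}4\qquad\text{for all }t\in[\tau,\tau'].\tag{10}$$

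*Proof.* Write $\lambda=\lambda_{i,k}$, $J=J_{i,k}$ and $\bar x=x(\tau)$. For unit vectors $\nu\in\mathbb R^{n_i}$, put

$$\varphi(x,u,\nu):=\max_{v\in F_i(x,u)}\langle\nu,v\rangle,\qquad\psi(x,\nu):=\min_{u\in U_i}\varphi(x,u,\nu).$$

By (7), for $x\in Q_R$ both functions are $M$-Lipschitz in $\nu$ and have modulus $L\omega$ in $x$. The function $\varphi$ also has modulus $L\omega$ in $u$. On $[\tau,\tau']$ the trajectory lies in $Q_R$, so each of its blocks is $M$-Lipschitz.

**Step 1: One table works on the whole interval.** For each cell $A$, pick $\nu_A\in A$, and pick $u_A\in U_{i,k}$ within $\varepsilon_k$ of a minimizer of $\varphi(\bar x,\cdot,\nu_A)$. Let $\theta$ be the table with value $u_A$ on $A$. For $\nu\in\operatorname{cl}A$,

$$\varphi(\bar x,u_A,\nu)\le\psi(\bar x,\nu)+L\omega(\varepsilon_k)+2M\varepsilon_k.$$

Now let $t_*\in[\tau,\tau')$ be a time with $x_i(t_*)\notin K_i$. For every $j$, let $z_j$ be any nearest point of $K_j$ to $x_j(t_*)$. Let $\nu$ be the unit vector along $x_i(t_*)-z_i$. Then $z\in K\cap Q_R$ and $\nu\in N_{K_i}(z_i)$, so (8) gives $\psi(z,\nu)\le-\sigma$. Since $|\bar x-z|\le M\varepsilon_k+2\varepsilon_k\le3M\varepsilon_k$,

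$$\psi(\bar x,\nu)\le-\sigma+3LM\omega(\varepsilon_k).$$

Replacing $\bar x$ by $x(t)$ changes $\varphi$ by at most $LM\omega(\varepsilon_k)$. Combine these estimates with $\varepsilon_k\le\omega(\varepsilon_k)$ and (9). For every $t\in[\tau,\tau']$ and every cell $A$ with $\nu\in\operatorname{cl}A$, we obtain

$$\varphi(x(t),u_A,\nu)\le7LM\omega(\varepsilon_k)-\sigma\le c_k-M^2\varepsilon_k.\tag{11}$$

**Step 2: A nearby layer carries this table.** Define

$$s(t):=d_i(x_i(t))-c_k(t+o_i),\qquad s_0:=\rho-c_k(\tau+o_i).$$

Then $s$ is $(M+|c_k|)$-Lipschitz and $s(\tau)\le s_0$. Among the $J$ smallest integers $\ell$ with $\ell\lambda>s_0$, one has $\theta_{i,k,\ell}=\theta$. For this $\ell$,

$$s_0<\ell\lambda,\qquad(\ell+1)\lambda\le s_0+(J+1)\lambda=s_0+\varepsilon_k^2/4.$$

To prove (10), it therefore suffices to show that $s<(\ell+1)\lambda$ on $[\tau,\tau']$.

If $t\in[\tau,\tau')$ and $\ell\lambda\le s(t)<(\ell+1)\lambda$, then

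$$\varepsilon_k\le\rho+c_k(t-\tau)<d_i(x_i(t))<2\varepsilon_k.\tag{12}$$

At such a time the state is in shell $k$, and (6) selects the table $\theta$.

**Step 3: Sampled trajectories cannot cross the layer.** Over a time span of length at most $\delta$, the function $s$ changes by at most $\lambda$. Hence $s<(\ell+1)\lambda$ from $\tau$ up to and including the first sampling time of $\Sigma_i$ in $[\tau,\tau']$. If there is no such time, the proof is complete.

Suppose $s(t_m)<(\ell+1)\lambda$ at a sampling time $t_m\in[\tau,\tau')$. Let $t\in[t_m,\min\{t_{m+1},\tau'\}]$ and $h=t-t_m$.

If $s(t_m)<\ell\lambda$, then $s(t)<(\ell+1)\lambda$ by the bound just stated.

Otherwise (12) holds at $t_m$. The control held is then $\theta(\nu)$, where $\nu$ is the direction of the sampled displacement. Apply Lemma III.2, using (11) with $t_*=t_m$. Since $h\le\varepsilon_k^2$,

$$d_i(x_i(t))\le d_i(x_i(t_m))+(c_k-M^2\varepsilon_k)h+\frac{M^2h^2}{2\varepsilon_k}\le d_i(x_i(t_m))+c_kh.$$

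Thus $s(t)\le s(t_m)<(\ell+1)\lambda$. Induction over the sampling times settles this case.

**Step 4: Krasovskii trajectories cannot cross it either.** Let $t\in(\tau,\tau')$ satisfy $\ell\lambda<s(t)<(\ell+1)\lambda$, and let $\nu$ be the direction of $e_i(x_i(t))$. By (12), $\kappa_i$ coincides with $\theta(e/\|e\|)$ on a neighbourhood of $(t+o_i,e_i(x_i(t)))$. Every element of $\bar\kappa_i$ at that point is therefore some $u_A$ with $\nu\in\operatorname{cl}A$.

The distance to a closed convex set is continuously differentiable outside the set, and here its gradient is $\nu$. So (2) and (11) give $\dot s(t)\le0$ for almost every such $t$. An absolutely continuous function that starts below $\ell\lambda$ and has this property never exceeds $\ell\lambda$. ∎

The table $\theta$ depends on the model and on the full state $x(\tau)$. It appears only in the proof, and the controller never has to identify it.

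## V. Compositional invariance

**Theorem V.1.** Let the network satisfy Assumption II.2, and let the sets $K_i$ be nonempty and closed. The following properties are equivalent.

- **(a)** The set $K$ is robust controlled invariant for $\Sigma$.
- **(b)** $H(x,p)\le0$ for all $x\in K$ and $p\in N_K(x)$.
- **(c)** Each $K_i$ is robust controlled invariant for $\Sigma_i$ under $\mathcal W_i^2$.
- **(d)** $H_i(x_i,w,p_i)\le0$ for all $i\in I$, $x_i\in K_i$, $w\in\mathcal W_i^2$ and $p_i\in N_{K_i}(x_i)$.
- **(e)** The layered feedback (6), which depends only on $\omega$ and the pairs $(n_i,U_i)$, renders $K$ invariant in the sense of Definition II.5.

If all $K_i$ are convex, these properties are also equivalent to the following one.

- **(f)** Every Krasovskii trajectory of the layered feedback that starts in $K$ stays in $K$ on its whole domain.

*Proof.* The argument has five steps.

**Step 1: (b) ⇔ (d).** Lemma III.1 shows that (d) implies (b). Conversely, take $i,x_i,w,p_i$ as in (d). Since $i\notin\mathcal N(i)$, we can complete $x_i$ to a point $x\in K$ with $\operatorname{col}(h_j(x_j))_{j\in\mathcal N(i)}=w$. Let $p$ have $i$-th block $p_i$ and all other blocks zero. Then $p\in N_K(x)$, and (4) gives $H_i(x_i,w,p_i)=H(x,p)\le0$.

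**Step 2: (e) ⇒ (a) ⇒ (b), and (c) ⇒ (d).** Run the layered feedback with a common schedule, zero offsets and a fixed choice of nearest points. This is a centralized controller, so (e) implies (a).

If (b) fails, Lemma III.4 with $G=F$ contradicts (a), since $d_K\le\sqrt N\,D$.

If (d) fails at $(x_i,w,p_i)$, use the constant internal input $w$. A local controller then holds its value on each sampling interval. Lemma III.4 with $G=G_i(\cdot,\cdot,w)$, and with $R$ enlarged so that $R\ge\|w\|$, contradicts (c).

**Step 3: (d) ⇒ (c).** Fix $i$, $\varepsilon\in(0,1]$ and $T,R>0$. Choose $L,M\ge1$ such that, on $\mathbb B(0,R+1)\times U_i\times\mathbb B(0,R)$, the map $G_i$ is bounded by $M$ and has modulus $L\omega$ in $x_i$. Put $C':=2LM+M^2$. By the Osgood condition there is $r\in(0,\varepsilon/(2M))$ with

$$\int_{2Mr}^{\varepsilon}\frac{ds}{\omega(s)}\ge C'T.$$

The solution of $\dot\zeta=C'\omega(\zeta)$ with $\zeta(0)=2Mr$ is then increasing and at most $\varepsilon$ on $[0,T]$.

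Use the schedule $t_m=mr^2$, and write $b_m:=d_i(x_i(t_m))$. If $b_m<r$, apply any fixed control. Then $d_i(x_i(t))\le2Mr\le\zeta(t)$ on $[t_m,t_{m+1}]$.

If $b_m\ge r$, choose a nearest point $z$ of $K_i$ and put $\nu=(x_i(t_m)-z)/b_m$. At time $t$, apply the lexicographically smallest minimizer of

$$u\mapsto\max_{v\in G_i(z,u,w_i^2(t))}\langle\nu,v\rangle.$$

This is a Borel function of $w_i^2(t)$, and the minimum is nonpositive by (d). Suppose inductively that $b_m\le\zeta(t_m)\le1$. Then, almost everywhere on the sampling interval,

$$\langle\nu,\dot x_i\rangle\le L\omega(b_m+Mr^2)\le2LM\omega(b_m).$$

Since $r^2/b_m\le b_m\le\omega(b_m)$, Lemma III.2 gives

$$d_i(x_i(t))\le b_m+C'\omega(b_m)(t-t_m)\le\zeta(t).$$

By induction, $d_i(x_i(t))\le\varepsilon$ on $[0,T']$, which proves (c).

**Step 4: (d) ⇒ (e).** Fix $\varepsilon,T,R>0$ and bounds $L,M$ on $Q_R$. Property (d) says that the network has margin $0$. By Lemma IV.2 there are even integers $k_0\le k_1$ such that

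$$\Lambda_{k_0}\ge C,\qquad2\varepsilon_{k_0}\le\varepsilon,\qquad T_{k_0}+T_{k_0+2}+\dots+T_{k_1}\ge T.$$

Then (9) holds for all even $k\ge k_0$. Put $\delta:=\min\{\varepsilon_{k_1},\delta_{k_0},\delta_{k_0+2},\dots,\delta_{k_1}\}$. Let $x:[0,T']\to\mathbb B(0,R)$ be a $\delta$-trajectory with $T'\le T$ and $D(x(0))\le\delta$.

We claim that, for even $k\in[k_0,k_1]$ and $\tau\in[0,T']$,

$$D(x(\tau))\le\varepsilon_k\quad\Longrightarrow\quad D(x(t))<2\varepsilon_k\ \text{ for all }t\in[\tau,\tau+T_k]\cap[0,T'].\tag{13}$$

Otherwise, let $t^*$ be the first time in this interval with $D(x(t^*))=2\varepsilon_k$. Since $T_k\le1$, we can divide $[\tau,t^*]$ into at most $1/\varepsilon_k$ intervals of length at most $\varepsilon_k$. Apply Proposition IV.3 to them in turn. Start with $\rho=\varepsilon_k$, and take the final value of the bound (10) as the next $\rho$. The condition on $\rho$ holds each time because $c_k>0$. For every $i$, we obtain

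$$d_i(x_i(t^*))<\varepsilon_k+c_kT_k+\frac1{\varepsilon_k}\cdot\frac{\varepsilon_k^2}4=\frac32\,\varepsilon_k.$$

This contradicts the choice of $t^*$ and proves (13).

Now $D(x(0))\le\varepsilon_{k_1}$, and $2\varepsilon_k\le\varepsilon_{k-2}$. We can therefore apply (13) with $k=k_1,k_1-2,\dots,k_0$ on consecutive time intervals of lengths $T_k$. These intervals cover $[0,T']$. Hence $D(x(t))<2\varepsilon_{k_0}\le\varepsilon$ throughout.

**Step 5: (d) ⇒ (f) ⇒ (b) for convex sets.** Assume (d), and let $x$ be a Krasovskii trajectory starting in $K$. On any interval $[0,T]$ in its domain, $x$ lies in some ball $\mathbb B(0,R)$. Proposition IV.3 applies to $x$ with no restriction involving $\delta_k$. Step 4 therefore gives $D(x(t))\le\varepsilon$ on $[0,T]$ for every $\varepsilon>0$. This proves (f).

Suppose instead that (b) fails at $(\bar x,p)$. Take $r,c,M,\tau$ from the proof of Lemma III.4 with $G=F$. For $x\in\mathbb B(\bar x,r)$, the right-hand side of (2) contains $F(x,u)$ for some $u\in U$. It therefore meets the half-space $\{v:\langle p,v\rangle\ge c\}$. The intersection is upper semicontinuous with nonempty compact convex values, so it has a solution from $\bar x$ on $[0,\tau]$. This Krasovskii trajectory satisfies (5) and hence leaves $K$. Thus (f) fails. ∎

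Without controls, the theorem takes the tangent-cone form of [1].

**Corollary V.2.** Let Assumption II.2 hold with every $U_i$ a singleton, omitted from the notation. Let the $K_i$ be arbitrary nonempty closed sets. The following are equivalent.

- **(a′)** $K$ is robust forward invariant for $\Sigma$.
- **(b′)** $F(x)\subseteq T_K(x)$ for all $x\in K$.
- **(c′)** Each $K_i$ is robust forward invariant for $\Sigma_i$ under locally bounded measurable internal inputs with values in $\mathcal W_i^2$.
- **(d′)** $f_i(x_i,\mathcal W_i^1,\mathcal W_i^2)\subseteq T_{K_i}(x_i)$ for all $i\in I$ and $x_i\in K_i$.

*Proof.* Properties (a′) and (c′) coincide with (a) and (c). Proximal normals have nonpositive inner products with contingent vectors, so (b′) implies (b) and (d′) implies (d).

Assume (a′), and take $\bar x\in K$, $v\in F(\bar x)$ and $\eta>0$. Apply Lemma III.3 on a small ball around $\bar x$, with $O$ the open ball of radius $\eta$ around $v$. This gives a trajectory from $\bar x$ with $\|\dot x-v\|\le\eta$, and it stays in $K$. Any cluster point of $(x(t)-\bar x)/t$ as $t\to0^+$ lies in $T_K(\bar x)$ and within $\eta$ of $v$. Since $T_K(\bar x)$ is closed, (b′) follows.

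The same argument with constant internal inputs shows that (c′) implies (d′). ∎

A strict margin removes the restriction to bounded horizons, with the same feedback.

**Theorem V.3.** Let Assumption II.2 hold, and let the network have margin $\sigma>0$. Suppose there are bounds $L,M$ on $Q_\infty$, as is the case when $K$ is compact. Then for every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-trajectory of the layered feedback with $D(x(0))\le\delta$ satisfies $D(x(t))\le\varepsilon$ on its whole domain. The number $\delta$ depends only on $\varepsilon,\sigma,L,M,\omega$ and the set of pairs $(n_i,U_i)$.

*Proof.* Choose an odd $k$ with $2\varepsilon_k\le\varepsilon$ and $C\omega(\varepsilon_k)+\varepsilon_k\le\sigma$. Then (9) holds. Put $\delta:=\delta_k$ and $\rho:=3\varepsilon_k/2$. Note that $\delta\le\rho$ and $\rho-\varepsilon_k^2\ge\varepsilon_k$.

Suppose $D(x(\tau))\le\rho$. If $D$ reached $2\varepsilon_k$ for the first time at some $t^*\in(\tau,\tau+\varepsilon_k]$, Proposition IV.3 on $[\tau,t^*]$ would give

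$$D(x(t^*))<\rho+\varepsilon_k^2/4<2\varepsilon_k,$$

a contradiction. So $D<2\varepsilon_k$ on the part of $[\tau,\tau+\varepsilon_k]$ that lies in the domain. If the whole interval lies in the domain, the proposition also gives

$$D(x(\tau+\varepsilon_k))<\rho-\varepsilon_k^2+\varepsilon_k^2/4<\rho.$$

Induction from $\tau=0$ completes the proof. ∎

These trajectories have bounded speed, so they can be continued for all $t\ge0$.

**Remark V.4.** The proofs never use which control in $U_i$ is applied after a sample with $x_i\in K_i$. Any nominal controller may act at those times, so (6) can serve as a safety filter.

Also, suppose a continuous centralized state feedback $\mu$ makes $K$ exactly robust forward invariant. Lemma III.4, applied to $x\mapsto F(x,\mu(x))$, then gives (b). The theorem therefore decentralizes such designs as well.

## VI. Examples

### A. A ring of oscillators

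Consider $N\ge2$ subsystems on a ring, with states $x_i=(r_i,\vartheta_i)\in\mathbb R^2$, outputs $y_i=\vartheta_i$ and dynamics

$$\dot r_i=w_i^1+\cos(u_i-\vartheta_{i-1}),\qquad\dot\vartheta_i=1+\sin(\vartheta_{i-1}-\vartheta_i).$$

Let $U_i=[0,2\pi]$, $\mathcal W_i^1=[-a,a]$ and $K_i=[-1,1]\times\mathbb R$. The unit proximal normals are $(\pm1,0)$, and $H_i=a-1$ for both.

Properties (a)–(f) therefore hold exactly when $a\le1$. For $a<1$, Theorem V.3 applies with $\sigma=1-a$ and with bounds $L,M$ independent of $N$. For a given accuracy, one sampling period then serves rings of every size.

In contrast, suppose $\vartheta_{i-1}$ is treated as an arbitrary unmeasured signal. Against any sampled controller, the choice $\vartheta_{i-1}(t)=u_i(t)$ and $w_i^1=a$ gives $\dot r_i=1+a$. That approach fails for every $a\ge0$. The layered feedback succeeds because the output of an actual neighbour cannot jump.

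### B. Limits of the theorem

**Example 2 (The clock is needed).** Let $\mathbb D$ be the closed unit disc in $\mathbb R^2$, and consider

$$\dot x_1=\|u_1-x_2\|,\qquad\dot x_2=0,\qquad U_1=\mathbb D,\qquad K=[-1,0]\times\mathbb D.$$

The data are Lipschitz, and the choice $u_1=x_2$ shows that (a) holds. We show that every time-invariant law $u_1=\mu(x_1)$ fails, even one that is discontinuous and designed from the model. Precisely, for every map $\mu:\mathbb R\to\mathbb D$ and every $\delta>0$, some sampled trajectory of mesh at most $\delta$ starts in $K$ and reaches $x_1=1$ by time $8$.

Take an integer $P>2/\delta^2$, and let $x_2$ be uniformly distributed on $\mathbb D$. For $0\le m<P$, put

$$\Delta_m:=\frac1{P\,\|\mu(m/P)-x_2\|}.$$

Then

$$\mathbb E\,\Delta_m\le\frac1{\pi P}\int_{\|y\|\le2}\frac{dy}{\|y\|}=\frac4P,\qquad\mathbb P(\Delta_m>\delta)\le\frac1{P^2\delta^2}.$$

By Markov's inequality, $\sum_m\Delta_m>8$ has probability at most $1/2$. By the union bound, $\max_m\Delta_m>\delta$ has probability less than $1/2$. Some $x_2\in\mathbb D$ avoids both events. Start from $(0,x_2)$ and sample with $t_{m+1}-t_m=\Delta_m$. Then $x_1(t_m)=m/P$ for $m\le P$, and $t_P\le8$, as claimed.

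This system also shows that the tolerance in (e) cannot be set to zero. Starting from $x_1=0$, a sampled controller that does not know $x_2$ leaves $K$ in its first interval, for all values of $x_2$ but one.

**Example 3 (The Osgood condition is needed).** Let $\omega$ have all the properties in Definition II.1, except that $\int_0^1dr/\omega(r)<\infty$. Couple two uncontrolled subsystems to each other, with

$$\dot x_i=w_i^2,\qquad h_i(x_i)=\omega(\max\{x_i,0\}),\qquad K_i=[-1,0].$$

The maps $G_i$ and $F_i$ are $\omega$-regular and $\mathcal W_i^2=\{0\}$, so (c) and (d) hold. Define $\zeta$ by $\int_0^{\zeta(t)}dr/\omega(r)=t$. Then $x_1=x_2=\zeta$ is a trajectory that leaves $K$, so (a) fails.

This is the classical nonuniqueness mechanism; see also [6]. With $\omega(r)=\sqrt r$, it shows that continuity of the outputs, as stated in [1], does not suffice for the equivalence.

**Example 4 (The product structure is needed).** Let $\dot x_1=w^1\in[-1,1]$ and $\dot x_2=u\in[-1,1]$, with safe set $\{x_1=x_2\}$ and initial state $0$. The centralized law $u=\operatorname{sign}(x_1-x_2)$, sampled with mesh $\delta$, keeps $|x_1-x_2|\le2\delta$.

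Under a controller that sees only $x_2$ and time, the value $x_2(1)$ is the same for $w^1\equiv1$ and $w^1\equiv-1$. Hence $|x_1(1)-x_2(1)|\ge1$ in at least one of the two cases.

## VII. Conclusion

Under Assumption II.2, robust controlled invariance of a product of closed sets can be checked one subsystem at a time, with no regularity of the sets. Whenever it holds, a fixed decentralized feedback enforces it without communication or a model. The guarantee holds in the fast-sampling limit for general sets, and exactly for Krasovskii solutions when the sets are convex.

The result concerns what is achievable, and we make no claim of efficiency. The number of tables can grow very quickly with the local dimension and the accuracy, and the sampling period must resolve the layers. It remains to determine the best trade-off between sampling rate, model knowledge and communication. Dynamics defined only on constraint sets, the other extension proposed in [1], are not treated here.
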